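# Tipping Points in Federated Unlearning: a Perspective of Tolerance and Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small an unlearning request can be and still empty a federation. Federated unlearning (FU) raises the loss of some remaining clients. Those harmed by more than a tolerance $\epsilon$ leave and must be unlearned in turn. For $\mu$-strongly convex losses whose gradient covariance has norm at most $\sigma^2$ and trace at most $r\sigma^2$, we prove a sharp transition at $\theta:=2\mu\epsilon/\sigma^2=1$. The smallest request that can drive out a given fraction of the data has weight $\Theta(1)$ if $\theta>1$, $\Theta(1/r)$ if $\theta=1$, and $\exp(-(2\pi\cot(\pi\theta/2)+o(1))\,r)$ if $\theta<1$. The guarantees hold for every descent mechanism and every order of departure. The matching examples use exact retraining on quadratic losses. We also determine the critical stability penalty, $\lambda=1/\theta-1$, above which small requests stay small in every dimension.

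## 1 Introduction

Data protection law allows the participants of a federated system to withdraw their data. FU serves such a request by moving the trained model toward the one that the remaining clients would have trained alone. Shao et al. [1] showed that, under heterogeneous data, this move degrades global performance and burdens the remaining clients unevenly.

**On the Feedback of Side Effects.** Shao et al. motivate their study by warning that these effects could make every remaining client leave. Their analysis, however, treats a single request covering at most half of the data. A harmed client who leaves creates a second request, which may create a third. Bounds for one request do not say where this process ends. We therefore ask:

***Q:** How small can a request be and still drive out most of a federation, and how large a stability penalty prevents this?*

**Contributions.**

1. **A Sharp Tolerance Threshold.** If $\epsilon>\sigma^2/(2\mu)$, the total departure is at most a constant multiple of the request. If $\epsilon\le\sigma^2/(2\mu)$, then in sufficiently high dimension an arbitrarily small client can drive out any prescribed fraction $q<1$ of the data (Section 5).
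2. **The Size of the Tipping Request.** We determine its order at the threshold and its exact exponential rate below it (Theorem 5.7). For example, in dimension $d$ and at half the critical tolerance, it is $e^{-(2\pi+o(1))d}$.
3. **Calibration of the Stability Penalty.** The penalized objective of [1] has a free parameter $\lambda$. We show that it moves the threshold to exactly $\sigma^2/(2\mu(1+\lambda))$ (Section 6).

## 2 Related Work

**Departures in FU.** We take the FU metrics and the penalized objective from [1]. Subsequent work counters withdrawals with payments [2] or sharded training [3]. Ding et al. [4] find cascaded revocations in a game where model quality depends on the total amount of data. To our knowledge, no earlier work bounds the final size of a cascade in terms of gradient heterogeneity. In this work, we give matching bounds.

**Participation Dynamics.** The closest quantitative result is due to Hashimoto et al. [5]. For a differentiable retention rule, they derive a local instability criterion from a Gram matrix of group gradients. Under a positive tolerance, retention is locally constant, so linearization detects no instability. Dean et al. [6] use total risk as a potential for retraining dynamics, and our Lemma 5.3 is a potential argument of that kind. Han et al. [7] study clients who leave because they are already satisfied. In this work, we follow the whole nonlinear cascade and measure the perturbation needed to start it.

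**Analytical Tools.** Bounded covariance limits the shift of a mean under deletion, a standard fact in robust statistics [8]. We also use the time change from the Brownian bridge to the Ornstein–Uhlenbeck process [9] and the eigenvalue argument of Berezin and Li–Yau [10, 11]. Our extremal construction is guided by the time–bandwidth dimension count [12].

## 3 Preliminaries

**Federated Learning (FL).** Finitely many clients have weights $p_i>0$ summing to one and losses $f_i:\mathbb R^d\to\mathbb R$. The model $w^*$ minimizes $F=\sum_ip_if_i$. We write $\Delta f_i(w)=f_i(w)-f_i(w^*)$ and $g_i=\nabla f_i(w^*)$, so that $\sum_ip_ig_i=0$.

**Federated Unlearning (FU).** A removed set $\mathcal J$ has weight $P_{\mathcal J}=\sum_{j\in\mathcal J}p_j$. Let $F_{\mathcal J}$ and $F_{-\mathcal J}$ be the weighted average losses inside and outside $\mathcal J$. Following [1], the verification metric is $V(w)=F_{-\mathcal J}(w)-\min F_{-\mathcal J}$, and the stability metric is $S(w)=F(w)-F(w^*)$. The fairness metric $Q(w)$ is the weighted mean absolute deviation of $\Delta f_i(w)$ over the remaining clients.

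***Setting.*** The original trained model is $w^*$. *Exact retraining* returns the minimizer of $F_{-\mathcal J}$.

## 4 Cascade Metrics

This section defines the departure process and the quantity that measures its severity.

**Definition 4.1 (Departure Cascade).** Fix $\epsilon>0$ and a request $\mathcal J_0$ of weight $p\in(0,1)$. At stage $k$, the server unlearns $\mathcal J_k$ and deploys $w_k$. A remaining client is *dissatisfied* if $\Delta f_i(w_k)>\epsilon$. An arbitrary nonempty set of dissatisfied clients then joins $\mathcal J_k$ to form $\mathcal J_{k+1}$. The process ends when no client is dissatisfied. We write $q_k=P_{\mathcal J_k}$, and $q_\infty$ for its final value.

**Definition 4.2 (Descent Mechanism).** A descent mechanism satisfies $F_{-\mathcal J_k}(w_k)\le F_{-\mathcal J_k}(w_{k-1})$ at every stage, where $w_{-1}=w^*$.

Examples include exact retraining and any number of full gradient steps, with line search, from the previous model.

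**Definition 4.3 (Tipping Weight, $p^\star$).** Given a class of federations and tolerances, and a level $q\in(0,1)$, the tipping weight $p^\star$ is the infimum of $p$ over all cascades in the class that use a descent mechanism and have $q_\infty\ge q$.

## 5 Theoretical Analysis on Cascades in FU

This section first bounds the size of every cascade and then gives matching examples. All proofs are in the Appendix.

**Assumption 5.1 ($\mu$-strong Convexity).** Each $f_i$ is differentiable and $\mu$-strongly convex.

**Assumption 5.2 (Data Heterogeneity).** The matrix $\Sigma=\sum_ip_ig_ig_i^\top$ satisfies $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le\zeta^2$.

The trace condition is the heterogeneity assumption of [1], applied to the full federation at $w^*$. The operator norm measures heterogeneity along a single direction. Define the *tolerance ratio* and the *effective rank*
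$$\theta=\frac{2\mu\epsilon}{\sigma^2},\qquad r=\frac{\zeta^2}{\sigma^2}.$$
Both are invariant under rescaling of losses and parameters, and one may always take $r\le d$. We write $p^\star(\theta,r,q)$ for the tipping weight of this class.

### 5.1 Limits on the Size of a Cascade

Arrange the clients along $[0,1]$ as intervals of length $p_i$, in order of departure and with the survivors last. Let $i(y)$ be the client at $y$, and put $s(t)=\int_0^tg_{i(y)}\,dy$.

**Lemma 5.3.** *Under Assumption 5.1, every cascade of a descent mechanism has $q_\infty<1$ and*
$$\|s(t)\|^2\ge2\mu\epsilon\,(1-t)(t-p)\qquad\text{for all }t\in[p,q_\infty].$$

Thus the accumulated gradient of the departed clients must stay large throughout the cascade. Assumption 5.2 limits how long it can do so.

**Theorem 5.4 (Cascade Bounds).** *Under Assumptions 5.1–5.2, consider a cascade of a descent mechanism, and let $p<q\le q_\infty$.*

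*(a) If $\theta>1$, then $q\le\dfrac{\theta}{\theta-1}\,p$.*

*(b) If $\theta\ge1$, then $q\le\pi^2(r+2)\,p$.*

*(c) If $\theta<1$, then*
$$\log\frac{q(1-p)}{p(1-q)}\le2\pi r\cot\frac{\pi\theta}{2}+\frac{\pi\theta}{(1-q)\sin\pi\theta}.$$

**Remark 5.5.** The two measures of heterogeneity play different roles.

- *Directional Heterogeneity:* $\sigma^2$ decides whether amplification is bounded independently of dimension.
- *Total Heterogeneity:* $\zeta^2$ limits amplification at every tolerance. Letting $\sigma\to\infty$ in (c) bounds the increase in log-odds by $2\zeta^2/(\mu\epsilon)+1/(1-q)$.

### 5.2 Tightness and the Tipping Law

Call a cascade *forced* if exactly one client is dissatisfied at every stage before the last. Its outcome does not depend on how departures are scheduled.

**Theorem 5.6 (Extremal Federations).** *Fix $q\in(0,1)$. In each case below, there is a finite federation satisfying Assumptions 5.1–5.2, with quadratic losses of Hessian $\mu I$, in which one client of weight $p$ starts a forced cascade with $q_\infty=q$ under exact retraining.*

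*(a) $\theta=1$, $r>\frac1{2(1-q)}$, and $p=\frac{q}{2(1-q)r}$.*

*(b) $\theta\in(0,1)$ is fixed, $r\to\infty$, the dimension is at most $r$, and $p\le\exp\big(-(2\pi\cot\frac{\pi\theta}2-o(1))\,r\big)$.*

Combining Theorems 5.4 and 5.6 with the trivial bound $p^\star\le q$ gives the main result.

**Theorem 5.7 (Tipping Law).** *For fixed $\theta>0$ and $q\in(0,1)$, as $r\to\infty$,*
$$p^\star(\theta,r,q)=\begin{cases}\Theta(1),&\theta>1,\\[2pt]\Theta(1/r),&\theta=1,\\[2pt]\exp\!\Big(-\big(2\pi\cot\frac{\pi\theta}{2}+o(1)\big)\,r\Big),&\theta<1.\end{cases}$$
*The last formula also holds with $d$ in place of $r$ for federations in $\mathbb R^d$ with $\|\Sigma\|\le\sigma^2$.*

**Remark 5.8.** The law has two consequences for evaluating FU.

- *Level of Departure:* The exponent does not depend on $q$. To leading exponential order, driving out 99% of the data needs no larger a request than driving out 1%.
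- *Single-Request Metrics:* In Theorem 5.6, the first unlearned model has $V=0$, $S=O(p\sigma^2/\mu)$ and $Q=O(\sqrt p\,\sigma^2/\mu)$ as $p\to0$. Yet Lemma 5.3 gives $S\ge\epsilon(q-p)/(1-q)$ for the final model. Nearly perfect scores on one request therefore do not exclude a collapse.

## 6 Optimizing FU against Cascades

The previous section shows that exact retraining is fragile when $\theta<1$. We now determine how much of a stability penalty removes this fragility.

**FU Mechanism Design.** Fix $\lambda\ge0$ and a smoothness parameter $L=\kappa\mu$ with $\kappa\ge1$. At stage $k$, the server solves problem **P3** of [1] for $\mathcal J=\mathcal J_k$:
$$\min_w\ \big(1+\lambda(1-P_{\mathcal J})\big)F_{-\mathcal J}(w)+\lambda P_{\mathcal J}\Big(\langle\nabla F_{\mathcal J}(w^*),w-w^*\rangle+\frac L2\|w-w^*\|^2\Big).$$
The departed clients need not participate, since $P_{\mathcal J}\nabla F_{\mathcal J}(w^*)=-(1-P_{\mathcal J})\nabla F_{-\mathcal J}(w^*)$.

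**Theoretical Analysis.** Put $\theta_\lambda=(1+\lambda)\theta$.

**Theorem 6.1 (Critical Penalty).** *Consider this mechanism under Assumption 5.1 and $\|\Sigma\|\le\sigma^2$.*

*(a) If $\theta_\lambda>1$ and $p<\frac{(\theta_\lambda-1)^2}{2\kappa\theta_\lambda}$, then every cascade has $q_\infty<\frac{2\theta_\lambda}{\theta_\lambda-1}\,p$.*

*(b) If $\theta_\lambda<1$, there is $\bar q=\bar q(\theta,\lambda,\kappa)>0$ such that, for every $p\in(0,\bar q)$, some quadratic federation has a forced cascade from weight $p$ to weight $\bar q$.*

For $\theta<1$, this gives two insights.

1. *Penalty Selection:* The critical penalty is $\lambda^\star=1/\theta-1$. It does not depend on the dimension, the number of clients or the condition number.
2. *Verification Cost:* If all Hessians equal $\mu I$ and $L=\mu$, then $V(w_k)=(\frac{\lambda}{1+\lambda})^2V(w^*)$. At $\lambda^\star$, the mechanism thus leaves a fraction $(1-\theta)^2$ of the verification gap.

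## 7 Conclusion

We determined when the side effects of one unlearning request can spread through a federation. Directional heterogeneity fixes the critical tolerance, and the effective rank fixes the size of the tipping request. The same analysis calibrates the stability penalty. The exact constant at $\theta=1$, and the boundary case $\theta_\lambda=1$ with $\lambda>0$, remain open.

## References

[1] J. Shao, T. Lin, X. Cao, B. Luo. Federated unlearning: a perspective of stability and fairness. arXiv:2402.01276, 2024.

[2] J. Shao, T. Lin, X. Zhang, Q. Yang, B. Luo. Beyond right to be forgotten: managing heterogeneity side effects through strategic incentives. arXiv:2410.15045, 2024.

[3] S. Wen, M. Zhang, Y. Yang, N. Ding. FedShard: federated unlearning with efficiency fairness and performance fairness. AAAI, 2026.

[4] N. Ding, E. Wei, R. Berry. Strategic data revocation in federated unlearning. arXiv:2312.01235, 2023.

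[5] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

[6] S. Dean, M. Curmei, L. Ratliff, J. Morgenstern, M. Fazel. Emergent specialization from participation dynamics and multi-learner retraining. AISTATS, 2024.

[7] M. Han, K. K. Patel, H. Shao, L. Wang. On the effect of defections in federated learning and how to prevent them. arXiv:2311.16459, 2023.

[8] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[9] T. W. Anderson, D. A. Darling. Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23, 1952.

[10] F. A. Berezin. Covariant and contravariant symbols of operators. *Math. USSR Izv.* 6, 1972.

[11] P. Li, S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.* 88, 1983.

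[12] H. J. Landau, H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell Syst. Tech. J.* 41, 1962.

## A Proof of Lemma 5.3

Throughout the Appendix, translate so that $w^*=0$. Define
$$E(t,w)=-\int_t^1\Delta f_{i(y)}(w)\,dy.$$
Then $E(q_k,w)=(1-q_k)\big(F_{-\mathcal J_k}(0)-F_{-\mathcal J_k}(w)\big)$, so descent gives $E(q_0,w_0)\ge0$.

Suppose that $E(q_k,w_k)\ge\epsilon(q_k-p)$. This is nonnegative, so some remaining client is not dissatisfied and $q_{k+1}<1$. Every client in $(q_k,q_{k+1})$ is dissatisfied. Hence, for $t\in[q_k,q_{k+1}]$,
$$E(t,w_k)\ge E(q_k,w_k)+\epsilon(t-q_k)\ge\epsilon(t-p).$$
Descent gives $E(q_{k+1},w_{k+1})\ge E(q_{k+1},w_k)$, which continues the induction.

Finally, $\int_t^1g_{i(y)}\,dy=-s(t)$, so strong convexity yields
$$E(t,w)\le\langle s(t),w\rangle-\frac\mu2(1-t)\|w\|^2\le\frac{\|s(t)\|^2}{2\mu(1-t)}.$$
Combining the two displays proves the lemma. ∎

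## B Proof of Theorem 5.4

Define $G:L^2[0,1]\to\mathbb R^d$ by $G\phi=\int_0^1\phi(y)g_{i(y)}\,dy$, and let $K=G^*G/\sigma^2$. Since $GG^*=\Sigma$, we have $0\preceq K\preceq I$ and $\operatorname{tr}K\le r$.

Put $\xi_t=\mathbf 1_{[0,t]}-t$. Then $G\xi_t=s(t)$ and $\langle\xi_t,\xi_y\rangle=\min(t,y)-ty$. In particular,
$$\|s(t)\|^2\le\sigma^2t(1-t).\tag{1}$$
Lemma 5.3 becomes
$$\langle K\xi_t,\xi_t\rangle\ge\theta(1-t)(t-p),\qquad t\in[p,q].\tag{2}$$

**Part (a).** At $t=q$, inequalities (1) and (2) give $\theta(q-p)\le q$.

**A trace identity.** Let $x\mapsto e_x\in L^2[0,1]$ be continuous on a compact interval $X$. The operator $\int_Xe_x\otimes e_x\,dx$ and the integral operator on $L^2(X)$ with kernel $\langle e_x,e_{x'}\rangle$ have the form $UU^*$ and $U^*U$. They therefore share their nonzero eigenvalues $\nu_1\ge\nu_2\ge\cdots$.

Let $v_j$ be corresponding orthonormal eigenvectors of the first operator, and put $k_j=\langle Kv_j,v_j\rangle$. Then
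$$\int_X\|e_x\|^2dx=\sum_j\nu_j,\qquad\int_X\langle Ke_x,e_x\rangle\,dx=\sum_j\nu_jk_j,\qquad0\le k_j\le1,\quad\sum_jk_j\le r.\tag{3}$$

**Part (b).** We have $\langle(I-K)\xi_t,\xi_t\rangle\le p$ on $[0,q]$. For $t\le p$ this holds because $\|\xi_t\|^2\le t$, and for $t\ge p$ it follows from (2). Applying (3) to $\xi_t$ on $[0,q]$ gives
$$pq\ge\sum_j\nu_j(1-k_j)\ge\sum_{j>\lceil r\rceil}\nu_j.$$
The kernel $\min(t,y)-ty$ is the sum of $\min(t,y)-ty/q$ and a positive semidefinite kernel. The former is the Dirichlet Green function of $[0,q]$, with eigenvalues $q^2/(\pi j)^2$. Therefore
$$pq\ge\frac{q^2}{\pi^2}\sum_{j>\lceil r\rceil}\frac1{j^2}\ge\frac{q^2}{\pi^2(r+2)}.$$

**Part (c).** Use the coordinate $x=\log\frac t{1-t}$ and the unit vectors $e_x=\xi_t/\sqrt{t(1-t)}$. The interval $[p,q]$ becomes an interval $X$ of length $\ell=\log\frac{q(1-p)}{p(1-q)}$. The kernel becomes $\langle e_x,e_{x'}\rangle=e^{-|x-x'|/2}$, whose Fourier transform is
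$$m(\omega)=\frac1{\omega^2+1/4},\qquad\text{with}\qquad\frac1{2\pi}\int_{-W}^Wm=\frac2\pi\arctan(2W).\tag{4}$$
By (2),
$$\int_X\langle Ke_x,e_x\rangle\,dx\ge\theta\ell-\theta\int_p^q\frac{p\,dt}{t^2(1-t)}\ge\theta\ell-\frac\theta{1-q}.\tag{5}$$

Let $\phi_j\in L^2(X)$ be orthonormal eigenfunctions of the kernel, extended by zero. Plancherel's theorem gives $\nu_j-\tau=\frac1{2\pi}\int(m-\tau)|\hat\phi_j|^2$ for every $\tau>0$. Bessel's inequality gives $\sum_j|\hat\phi_j(\omega)|^2\le\ell$. With (3), we obtain
$$\sum_j\nu_jk_j\le\tau r+\sum_j(\nu_j-\tau)_+\le\tau r+\frac\ell{2\pi}\int(m-\tau)_+.$$
Choose $W=\frac12\tan\frac{\pi\theta}2$ and $\tau=m(W)=4\cos^2\frac{\pi\theta}2$. By (4), $\frac1{2\pi}\int(m-\tau)_+=\theta-\frac{\sin\pi\theta}\pi$. Comparison with (5) yields
$$\frac{\sin\pi\theta}{\pi}\,\ell\le4r\cos^2\frac{\pi\theta}2+\frac\theta{1-q},$$
which is (c). ∎

## C Proof of Theorem 5.6

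We take $\mu=1$, construct a continuum of clients, and then merge them into finitely many.

A *profile* is a bounded function $g$ from $[0,1]$ to a real Hilbert space $\mathcal H$, continuous on $[p,q]$, constant on each of $[0,p)$ and $(q,1]$, and satisfying $\int_0^1g=0$. Given a continuous $\gamma:[p,q]\to(0,1]$, put
$$s(t)=\int_0^tg,\qquad\Sigma_g=\int_0^1g\otimes g,\qquad w(t)=\frac{\gamma(t)s(t)}{1-t},$$
$$H(y,t)=\langle g(y),w(t)\rangle+\tfrac12\|w(t)\|^2.$$
Here $H(y,t)$ is the loss change of client $y$ after $[0,t]$ has left. For losses $\langle g_i,w\rangle+\frac12\|w\|^2$, exact retraining corresponds to $\gamma\equiv1$.

**Lemma C.1.** *Suppose $\min_{[p,q]}H(t,t)>\epsilon>0$. Suppose also that, for each $t\in[p,q)$, the set $\{y>t:H(y,t)>\epsilon\}$ is an interval with endpoints $t$ and $t^+\le q$. Then there is a finite federation with Hessians $I$, dimension at most $\dim\mathcal H$ and $\Sigma\preceq\Sigma_g$, with the following property. If the server deploys $\gamma(q_k)$ times the retrained model, one client of weight $p$ starts a forced cascade with $q_\infty=q$.*

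*Proof.* By uniform continuity, $t^+\ge\min(t+\delta,q)$ for some $\delta>0$. So the sequence $t_0=p$, $t_{k+1}=t_k^+$ reaches $q$ in finitely many steps.

Create one client for each of the cells $[0,p]$, $[t_k,t_{k+1}]$ and $[q,1]$. Its weight is the length of the cell. Its loss is $\langle g_i,w\rangle+\frac12\|w\|^2$, where $g_i$ is the average of $g$ over the cell and $w$ ranges over the span of these averages. Then $w^*=0$, and Jensen's inequality gives $\Sigma\preceq\Sigma_g$.

After $[0,t_k]$ has left, the server deploys $w(t_k)$. A remaining client's loss change is the average of $H(\cdot,t_k)$ over its cell. For $t_k<q$, this exceeds $\epsilon$ exactly for the cell $[t_k,t_{k+1}]$. For $t_k=q$, the last client's loss change is $(\gamma(q)^2/2-\gamma(q))\|s(q)\|^2/(1-q)^2\le0$. ∎

### C.1 Proof of part (a)

**The profile.** Let $0<p<q$, $n=1/p-1$ and $\bar t=\max(t,p)$. Define
$$\alpha(t)=n(1-\bar t)^{-n-1},\qquad\beta(t)=\frac{n+1}{2n+1}(1-\bar t)^n.$$
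Since $pn=1-p$, for $t\ge p$ we have
$$a(t):=\int_0^t\alpha=(1-t)^{-n},\qquad b(t):=\int_t^1\beta=\frac{(1-t)^{n+1}}{2n+1},\qquad a\beta+\alpha b=1.$$
Let $h(t)=\beta(t)\mathbf 1_{[0,\alpha(t)/\beta(t)]}\in L^2(0,\infty)$. The ratio $\alpha/\beta$ is nondecreasing, so $\langle h(t),h(y)\rangle=\alpha(t)\beta(y)$ for $t\le y$. Also $\|h(t)\|=O((1-t)^{-1/2})$, which is integrable.

Replace $h$ on $(q,1]$ by its average there, and let $\Gamma(t,y)=\langle h(t),h(y)\rangle$ be the resulting kernel. It is symmetric and bounded below by some $\delta>0$. The identity $a\beta+\alpha b=1$ gives $\int_0^1\Gamma(t,y)\,dy=1$ for all $t$. Hence $g=h-\int_0^1h$ is a profile with Gram kernel $\Gamma-1$.

**Covariance.** The operator with kernel $\Gamma-1$ has the same nonzero spectrum as $\Sigma_g$. It annihilates constants. On mean-zero functions it agrees with the nonnegative kernel $\Gamma-\delta$, whose row integrals equal $1-\delta$. Schur's test gives $\|\Sigma_g\|\le1-\delta$.

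On $(q,1]^2$, the kernel $\Gamma$ is a constant, which is at most $1/(1-q)$ by the row integrals. Thus
$$\operatorname{tr}\Sigma_g=\int_0^1\Gamma(t,t)\,dt-1\le\int_0^q\alpha\beta<\frac{q}{2p(1-q)}.$$

**Loss changes.** For $p\le t\le q$ and $y\ge t$, we have $\langle g(y),s(t)\rangle=a(t)\beta(y)-t$, where $\beta$ is averaged on $(q,1]$. Integrating over $y\in[t,1]$ gives $\|s(t)\|^2=(1-t)(t-\frac1{2n+1})$. Substitution yields
$$H(t,t)=\frac{\gamma(t)}2\left[1-(1-\gamma(t))\,\frac{t-\frac1{2n+1}}{1-t}\right].\tag{6}$$
The function $H(\cdot,t)$ is nonincreasing on $[t,1]$. Its average there is $(\gamma(t)^2/2-\gamma(t))\|s(t)\|^2/(1-t)^2\le0$, so its constant value on $(q,1]$ is nonpositive. Lemma C.1 therefore applies whenever $0<\epsilon<\min_tH(t,t)$.

For $\gamma\equiv1$, (6) equals $1/2$. Take $\epsilon<1/2$ and $\sigma^2=2\epsilon$, so that $\theta=1$. For $\epsilon$ close enough to $1/2$, the covariance bounds give $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le r\sigma^2$ with $r=\frac q{2p(1-q)}$. ∎

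### C.2 Proof of part (b)

Fix $\theta'\in(\theta,1)$, and put $x_1=\log\frac q{1-q}$ and $\gamma\equiv1$. We join two curves. The first amplifies a tiny request in as few dimensions as possible. The second carries the cascade on to $q$ in a bounded number of further dimensions.

**Step 1: Two correlation functions.** Let $h_1=\mathbf 1_{[-W_1,W_1]}$ and $h_2(\omega)=(1-|\omega|/W_2)_+$, where $W_j$ is chosen so that $\frac1{2\pi}\int h_jm=\theta'$. By (4), $W_1=\frac12\tan\frac{\pi\theta'}2$, and $W_2$ exists by continuity. Define
$$c_j(b)=\frac1{2\pi\theta'}\int h_j(\omega)m(\omega)\cos(\omega b)\,d\omega,\qquad\chi_j=\tfrac12c_j-2c_j''.$$
Then $c_j(0)=1$, $c_j'(0)=0$, and
$$\chi_1(b)=\frac2{\pi\theta'}\,\frac{\sin W_1b}b,\qquad\chi_2(b)=\frac2{\pi\theta'}\,\frac{1-\cos W_2b}{W_2b^2}\ge0.$$
Differentiation verifies that
$$A_j(b):=1-e^{-b/2}(c_j+2c_j')(b)=\int_0^be^{-z/2}\chi_j(z)\,dz,$$
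$$B_j(b):=e^{b/2}(c_j-2c_j')(b)-1=\int_0^be^{z/2}\chi_j(z)\,dz.$$
The functions $A_1,A_2,B_2$ have positive derivative at $0$ and are positive for $b>0$. For $A_1$, this holds because the integrand is a sine times a positive decreasing function.

Comparing Fourier transforms gives $c_2=\frac12e^{-|\cdot|/2}*\chi_2$. Since $\chi_2\ge0$, the triangle inequality implies $c_2(b)\ge e^{-b/2}$ for $b\ge0$.

**Step 2: Finite-dimensional curves.** For a period $P_j$, put $\omega_k=2\pi k/P_j$ and $Z_j=P_j^{-1}\sum_{k\in\mathbb Z}(h_jm)(\omega_k)$. Define
$$u_j(x)=\Big(\sqrt{(h_jm)(\omega_k)/(P_jZ_j)}\;e^{\mathrm i\omega_kx}\Big)_{|\omega_k|\le W_j}.$$
This is a unit vector in the real Hilbert space of sequences with $v_{-k}=\overline{v_k}$. That space has dimension at most $W_jP_j/\pi+1$. Writing a dot for $d/dx$, we have $\|\dot u_j\|\le W_j$ and $\|\ddot u_j\|\le W_j^2$.

For $\phi_j=\langle u_j,v_j\rangle$, Parseval's identity and $h_j\le1$ give
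$$\int_{\text{one period}}\big(\dot\phi_j^2+\tfrac14\phi_j^2\big)\,dx\le\|v_j\|^2/Z_j.\tag{7}$$

Let $\tilde c_j(b)=\langle u_j(x),u_j(x+b)\rangle$, and define $\tilde A_j,\tilde B_j$ from it as in Step 1. By convergence of Riemann sums, as $P_j\to\infty$ we have $Z_j\to\theta'$ and $\tilde c_j\to c_j$ in $C^2$ on compact intervals. Also $\tilde A_j(0)=\tilde B_j(0)=0$. Consequently, for each $\bar b$ there is $\eta>0$ such that, for all sufficiently large periods,
$$\tilde A_1(b),\ \tilde A_2(b),\ \tilde B_2(b)\ge\eta b\quad\text{and}\quad e^{b/2}\tilde c_2(b)\ge\tfrac12\qquad(0\le b\le\bar b).\tag{8}$$

**Step 3: The profile.** Fix a smooth function $\psi_0$ equal to $0$ on $(-\infty,-2]$ and to $\pi/2$ on $[-1,\infty)$. We choose three large parameters in the following order: first $M>1+|x_1|$, then $P_2\ge x_1+3M$, and then $P_1>2M$. Put $\psi(x)=\psi_0(x/M)$, $x_0=-P_1$, $p=1/(1+e^{P_1})$, and
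$$u(x)=\cos\psi(x)\,u_1(x)\oplus\sin\psi(x)\,u_2(x).$$
With $x=\log\frac t{1-t}$, let $s(t)=\sqrt{t(1-t)}\,u(x)$ on $[p,q]$. Extend $s$ linearly to $s(0)=s(1)=0$, and let $g=s'$. On $[p,q]$,
$$w(t)=e^{x/2}u,\qquad g(t)=\frac{\dot u+(\frac12-t)u}{\sqrt{t(1-t)}}=e^{x/2}\big(\dot u-\tfrac12u\big)+e^{-x/2}\big(\dot u+\tfrac12u\big).$$

**Step 4: Order of departures.** Put $C(b)=\langle u(x),u(x+b)\rangle$. If $y\in[t,q]$ has log-odds $x+b$, then
$$2H(y,t)=e^{-b/2}(C+2C')+e^x\big[1-e^{b/2}(C-2C')\big].\tag{9}$$
For $y>q$ we have $g(y)=-w(q)$. With $b=x_1-x$, this gives
$$2H(y,t)=e^x\big[1-2e^{b/2}C(b)\big].\tag{10}$$
Since $C(0)=1$ and $C'(0)=0$, we have $H(t,t)=1/2$. We claim that (9) has negative derivative at $b=0$ and is less than $1$ for $b>0$, and that (10) is less than $1$.

There is a bound $|C|+2|C'|\le\Lambda$ independent of $M,P_1,P_2$. Before choosing $M$, fix $b_0$ with $\Lambda e^{-b_0/2}<1/4$, and let $\eta$ be given by (8) for $\bar b=b_0$.

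*Case 1: $x\le-M$, and either $b\ge b_0$ or $y>q$.* Since $x+b\le x_1$, the terms containing $e^x$ are bounded by $e^{-M}+2\Lambda e^{(x_1-M)/2}$. For large $M$, both (9) and (10) are below $1/2$.

*Case 2: $x\le-M$, $y\le q$ and $b\le b_0$.* Uniformly in $x$ and the periods,
$$C=\cos^2\psi(x)\,\tilde c_1+\sin^2\psi(x)\,\tilde c_2+O(1/M)\quad\text{in }C^2[0,b_0].$$
Hence (9) differs from $1-\cos^2\psi(x)\tilde A_1-\sin^2\psi(x)\tilde A_2$ by a function that vanishes at $b=0$ and has derivative $O(1/M)$. For large $M$, (8) gives $2H\le1-\eta b/2$.

*Case 3: $x\ge-M$.* Here $C=\tilde c_2$, and (9) equals $1-\tilde A_2-e^x\tilde B_2$. Choose $P_2$ so large that the statements about $\tilde A_2,\tilde B_2,\tilde c_2$ in (8) hold for $\bar b=x_1+M$, with some $\eta'>0$. Then (9) is at most $1-\eta'b$, and (10) is nonpositive.

This proves the claim. By compactness, $H(\cdot,t)$ is strictly decreasing in a uniform neighborhood of the diagonal and is bounded away from $1/2$ elsewhere. Lemma C.1 therefore applies for every $\epsilon<1/2$ sufficiently close to $1/2$.

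**Step 5: Covariance.** Let $v=v_1\oplus v_2$ and $\phi=\langle u,v\rangle$. Using $dt=t(1-t)\,dx$ and integrating by parts,
$$\begin{aligned}\langle\Sigma_gv,v\rangle&=(1-p)\phi(x_0)^2+\int_{x_0}^{x_1}\big(\dot\phi+(\tfrac12-t)\phi\big)^2dx+q\,\phi(x_1)^2\\&=\tfrac12\phi(x_0)^2+\int_{x_0}^{x_1}\big(\dot\phi^2+\tfrac14\phi^2\big)dx+\tfrac12\phi(x_1)^2.\end{aligned}$$
For a given $\phi(0)$, the minimum of $\int_0^M(\dot\phi^2+\phi^2/4)$ is $\frac12\tanh(M/2)\phi(0)^2$. It is attained by a multiple of $\cosh\frac{M-x}2$. Applying this at both ends gives
$$\langle\Sigma_gv,v\rangle\le\coth(M/2)\int_{x_0-M}^{x_1+M}\big(\dot\phi^2+\tfrac14\phi^2\big)dx.$$
Since $\phi=\cos\psi\,\phi_1+\sin\psi\,\phi_2$, the triangle and Cauchy–Schwarz inequalities give
$$\dot\phi^2+\tfrac14\phi^2\le(1+2|\dot\psi|)^2\sum_{j=1,2}\big(\dot\phi_j^2+\tfrac14\phi_j^2\big).$$
The term $j=1$ is needed only on $[x_0-M,-M]$, and the term $j=2$ only on $[-2M,x_1+M]$. These intervals have lengths at most $P_1$ and $P_2$. By (7),
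$$\|\Sigma_g\|\le\frac{1+O(1/M)}{\min(Z_1,Z_2)}<\frac1\theta$$
once $M$ and the periods are large. For $\epsilon$ close enough to $1/2$, the choice $\sigma^2=2\epsilon/\theta$ thus satisfies $\|\Sigma\|\le\sigma^2$.

**Step 6: Counting dimensions.** Keep $M$ and $P_2$ fixed. The dimension is at most $W_1P_1/\pi+d_0$, where $d_0$ does not depend on $P_1$. For large $r$, take $P_1=\pi(r-d_0)/W_1$. Then $d\le r$, so $\operatorname{tr}\Sigma\le r\sigma^2$, and
$$\log\frac1p\ge P_1=2\pi(r-d_0)\cot\frac{\pi\theta'}2.$$
Letting $r\to\infty$ and then $\theta'\downarrow\theta$ proves (b). ∎

## D Proof of Theorem 6.1

**Part (a).** Let $D_i(w)=\Delta f_i(w)-\langle g_i,w\rangle\ge\frac\mu2\|w\|^2$. With $E$ as in Appendix A, define
$$R(t,w)=\int_t^1D_{i(y)}(w)\,dy+\frac{Lt}2\|w\|^2,\qquad\Phi(t,w)=E(t,w)-\lambda(1-t)R(t,w).$$
The objective of **P3** equals $-\Phi(q_k,w)/(1-q_k)$ up to an additive constant, so $w_k$ maximizes $\Phi(q_k,\cdot)$. In particular, $E(q_k,w_k)\ge\Phi(q_k,w_k)\ge0$. As in Appendix A, some client stays at every stage.

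The function $\Phi(t,\cdot)$ is $(1+\lambda)\mu(1-t)$-strongly concave, with value $0$ and gradient $s(t)$ at the origin. Put $c=\frac{\sigma^2}{2(1+\lambda)\mu}$. Inequality (1), which holds for every mechanism, gives
$$\Phi(t,w)\le ct,\qquad\|w_k\|^2\le\frac{\sigma^2q_k}{(1+\lambda)^2\mu^2(1-q_k)}.$$
For almost every $t\in[q_k,q_{k+1}]$,
$$\partial_t\Phi(t,w_k)=\Delta f_{i(t)}(w_k)+\lambda R(t,w_k)-\lambda(1-t)\Big(\frac L2\|w_k\|^2-D_{i(t)}(w_k)\Big)\ge\epsilon-c\kappa t.$$
Updating the model can only increase $\Phi$. Integrating over the stages and using $\epsilon/c=\theta_\lambda$, we obtain
$$\theta_\lambda(t-p)\le t+\tfrac\kappa2t^2\qquad\text{for all }t\in[p,q_\infty].$$
If $t=\frac{2\theta_\lambda p}{\theta_\lambda-1}$ belonged to this interval, it would follow that $t\ge(\theta_\lambda-1)/\kappa$. This contradicts the assumption on $p$.

**Part (b).** Take $\mu=\sigma=1$ and $\epsilon=\theta/2$. For losses with Hessian $I$, problem **P3** returns the retrained model multiplied by
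$$\gamma(t)=\frac1{1+\lambda(1-t+\kappa t)},\qquad t=q_k.$$
Since $\gamma(0)>\theta$, there is $\bar q\in(0,\frac12)$ such that $\gamma(t)(1-\frac t{1-t})>\theta$ on $[0,\bar q]$. For any $p<\bar q$, the profile of Section C.1 with $q=\bar q$ has $\|\Sigma_g\|\le1$. By (6), it also has $\min_tH(t,t)>\epsilon$. Lemma C.1 gives the required federation. ∎

## E Broader Impact and Limitations

The criterion $\epsilon>\sigma^2/(2\mu)$ can be checked from gradients at the trained model, before any request arrives. A stability penalty retains influence of the removed data, so Theorem 6.1 is relevant only where approximate unlearning is acceptable.

*Limitations:* The analysis assumes strong convexity, an exactly trained original model, and clients who compare against that model and never return. The tipping law is a worst-case statement, and its extremal federations have very unequal client weights. We report no experiments and make no claim about how often such cascades occur in practice.
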